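\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\Rad}{\widehat{\mathcal{R}}}

\title{A Short Convergence Proof for ReLU Networks with Large Bias:\\
Bracketing the Bias-Generalized NTK}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang, Jiang, Zhang, Liang and Wang proved that gradient descent converges linearly on a one-hidden-layer ReLU network whose trainable biases start at a constant $B$, once the width is $\widetilde\Omega(\lambda_0^{-4}n^4e^{B^2})$. We give a self-contained proof of this theorem in about one page. Each step of gradient descent acts on the residual through an exact kernel. Because the ReLU gate is monotone, every entry of this kernel lies between the corresponding entries of two initial kernels with slightly shifted biases. Hoeffding's inequality for those two kernels therefore controls the whole trajectory. The proof needs no matrix concentration, no separate bound on the drift of the kernel, no set of flipped neurons and no decomposition of the loss. It gives the same width with explicit constants and allows a larger learning rate. The same estimate also yields the sparsity and generalization bounds of Yang et al.
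\end{abstract}

\section{Introduction}
The convergence theory of wide ReLU networks rests on the neural tangent kernel (NTK) \cite{JGH18}. Du, Zhai, P\'oczos and Singh \cite{DZPS19} gave the argument that most later work follows. The empirical kernel starts near its infinite-width limit. Few neurons change their activation, so the kernel drifts little. The error that those neurons add to each discrete step is then estimated separately.

A second line of work starts every bias at a large value $B$. Each input then activates at most about an $e^{-B^2/2}$ fraction of the neurons, which can make a training step cheaper \cite{SYZ21}. The main theorem of Yang, Jiang, Zhang, Liang and Wang \cite[Theorem 3.1]{YJZLW24} shows that this sparsity does not slow convergence. Their proof carries the factor $e^{-B^2/2}$ through each stage of the standard argument. It applies a matrix Chernoff bound to the initial kernel. It applies Bernstein's inequality to the flipped neurons, the kernel drift, the active neurons and the initial error. It then splits the change in the loss into four terms and bounds each one.

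This paper shows that, apart from the initial error, one estimate is enough. On the gates of a ReLU layer, the effect of any small movement of the parameters lies between the effects of raising and of lowering all the biases by a small amount. Our contributions are the following.
\begin{enumerate}
\item \textbf{Convergence.} Theorem~\ref{thm:conv} contains the convergence theorem of \cite{YJZLW24}. Its proof consists of the bracketing estimate (Lemma~\ref{lem:bracket}), a tail bound for the initial output and one induction. The learning rate may be larger than in \cite{YJZLW24} by a factor of at least $n/\lambda_0$.
\item \textbf{Sparsity.} The bound on the number of active neurons is the diagonal case of the bracketing estimate. It is not an input to the convergence proof.
\item \textbf{Generalization.} The same estimate bounds the distance from initialization and the Rademacher complexity. This gives the generalization theorem of \cite{YJZLW24} at the width stated there (Theorem~\ref{thm:gen}).
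\end{enumerate}
Table~\ref{tab:compare} compares the proofs. The remaining theorem of \cite{YJZLW24}, on a restricted least eigenvalue, does not involve training, and we do not revisit it.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|p{6.2cm}|p{4.3cm}|c|}
\hline
 & Estimates needed besides the initial error & Analysis of one step & Large bias?\\
\hline
\cite{DZPS19} & initial kernel, kernel drift, flipped neurons & expand the loss and split the neurons & No\\
\hline
\cite{OS20} & least singular value, norm and drift of the Jacobian & average Jacobian and a perturbation lemma & No\\
\hline
\cite{YJZLW24} & initial kernel, kernel drift, flipped neurons, active neurons & four terms, bounded separately & Yes\\
\hline
This work & Lemma~\ref{lem:bracket} & average Jacobian and one triangle inequality & Yes\\
\hline
\end{tabular}
\caption{Ingredients of convergence proofs for ReLU networks with a fixed output layer.}
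\label{tab:compare}
\end{table}

\subsection{Related Works}
The arguments closest to ours are those of Lee et al.\ \cite[Appendix G]{LXS19} and of Oymak and Soltanolkotabi \cite{OS20}. Both write a gradient step exactly, through a mean-value or average Jacobian, and we borrow this device. Lee et al.\ also bound the resulting iteration matrix by a triangle inequality, as we do. They rely on a Lipschitz Jacobian, which ReLU networks lack. Oymak and Soltanolkotabi cover ReLU through a general convergence theorem, whose three hypotheses on the Jacobian they verify separately. Our contribution is Lemma~\ref{lem:bracket}, which compares a product of two such Jacobians directly with the limiting kernel. We have not seen it in this literature. Bracketing itself is the classical device behind the Glivenko--Cantelli theorem \cite[Chapter 19]{vdV98}.

\textbf{Convergence in the NTK regime.}
The joint induction on the loss and the weight movement is from \cite{DZPS19}. So is the observation that only neurons starting near their threshold can switch. Song and Yang \cite{SY19} obtained width $\widetilde\Omega(\lambda^{-4}n^4)$ without biases. Wu, Du and Ward \cite{WDW19} obtained learning rates of order $1/\norm{H^\infty}$; see also \cite{XDK24}. Our bound on the initial output appears, for zero bias, in \cite{JT20}. Nguyen \cite{Ngu21} has a short proof that avoids activation patterns. It draws its descent from training the output layer, which is frozen here. Recent analyses of ReLU networks \cite{CM26,RC26} still count flipped gates.

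\textbf{Large bias and generalization.}
Song, Yang and Zhang \cite{SYZ21} treated a large fixed bias. The trainable bias and its kernel are from \cite{YJZLW24}. So is the observation that a Gaussian strip near $B$ gains a factor $e^{-B^2/2}$, which we prove again inside Lemma~\ref{lem:bracket}. Arora et al.\ \cite{ADHLW19} introduced the generalization bound in terms of $y^\top(H^\infty)^{-1}y$, and we follow their plan of bounding Rademacher complexity over a grid of radii.

\section{Preliminaries}
\textbf{Notations.}
We write $[n]=\{1,\dots,n\}$ and $\sigma(z)=\max\{z,0\}$. The indicator of an event is $\I(\cdot)$. The norm $\norm{\cdot}$ is Euclidean for vectors and spectral for matrices. The symbols $\widetilde O$ and $\widetilde\Omega$ hide logarithmic factors.

\subsection{Problem Formulation}
The setting is that of \cite{YJZLW24}. The data $(x_i,y_i)\in\R^d\times\R$, $i\in[n]$, satisfy $\norm{x_i}\le1$ and $|y_i|\le Y$, where $Y\ge1$. Put $\tx=(x,-1)$, so that $1\le\norm{\tx_i}^2\le2$. Neuron $r$ has parameters $\theta_r=(w_r,b_r)$, and $\theta\in\R^{m(d+1)}$ collects them. The network and the loss are
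\[
f(x;\theta)=\frac1{\sqrt m}\sum_{r=1}^m a_r\,\sigma(\ip{\theta_r,\tx}),
\qquad L(\theta)=\frac12\norm{f(\theta)-y}^2,
\]
where $f(\theta)=(f(x_i;\theta))_{i\in[n]}$. Initially $b_r(0)=B\ge0$, while $w_r(0)\sim\mathcal N(0,I_d)$ and the uniform signs $a_r$ are all independent. The signs are never updated.

For any $G\in\R^{m\times n}$, let $Z(G)\in\R^{m(d+1)\times n}$ have the vector $a_rG_{ri}\tx_i/\sqrt m$ as its $(r,i)$ block. Then
\begin{equation}\label{eq:product}
\big(Z(G)^\top Z(G')\big)_{ij}=\ip{\tx_i,\tx_j}\cdot\frac1m\sum_{r=1}^mG_{ri}G'_{rj}.
\end{equation}
The gates at $\theta$ are $G(\theta)_{ri}=\I(\ip{\theta_r,\tx_i}\ge0)$. With the residual $u(t)=f(\theta(t))-y$ and $Z_t=Z(G(\theta(t)))$, gradient descent is
\begin{equation}\label{eq:gd}
\theta(t+1)=\theta(t)-\eta Z_tu(t).
\end{equation}
The \emph{bias-generalized NTK} $H=H^\infty(B)$ has entries
\[
H_{ij}=\ip{\tx_i,\tx_j}\,P_{ij}(B),\qquad
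P_{ij}(b)=\Prob_{w\sim\mathcal N(0,I_d)}\big[\ip{w,x_i}\ge b,\ \ip{w,x_j}\ge b\big].
\]
Its least eigenvalue is $\lambda(B)$. Throughout, we fix numbers with
\[
q=e^{-B^2/2},\qquad 0<\lambda=\lambda_0q\le\lambda(B),\qquad 0<\kappa\le\min_i\norm{x_i}.
\]
For unit inputs one takes $\kappa=1$; Remark~\ref{rem:recover} removes $\kappa$ in the setting of \cite{YJZLW24}. Since $\lambda\le H_{ii}\le2P_{ii}(B)$, the Gaussian tail bounds in Fact~\ref{fact:tails}(a) give
\begin{equation}\label{eq:basic}
P_{ii}(B)\le q/2,\qquad \lambda_0\le1,\qquad B\lambda_0\le0.8,\qquad \norm H\le\operatorname{Tr}H\le nq.
\end{equation}

\section{Main Theory}
\subsection{Convergence and Sparsity}

\begin{theorem}[Convergence]\label{thm:conv}
Let $\delta\in(0,1)$ and $U=Y+\sqrt{2\log(4n/\delta)}$. Suppose that $0<\eta\le1/\norm H$ and
\[
m\ge2^{10}\,U^2\kappa^{-2}\,\lambda_0^{-4}n^4e^{B^2}.
\]
Then, with probability at least $1-\delta$, for every $t\ge0$,
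\[
L(\theta(t))\le(1-\eta\lambda/2)^{2t}L(\theta(0)),
\]
and each $x_i$ activates at most $me^{-B^2/2}$ neurons at step $t$.
\end{theorem}

\begin{remark}[The theorem of Yang et al.]\label{rem:recover}
Theorem 3.1 of \cite{YJZLW24} assumes $Y=O(1)$, $B\le\sqrt{0.5\log m}$, and $\lambda(B)=\lambda_0e^{-B^2/2}$ with $\lambda_0$ independent of $B$. For $\eta\le O(\lambda e^{B^2}/n^2)$ and $m\ge\widetilde\Omega(\lambda_0^{-4}n^4e^{B^2})$, it gives the factor $(1-\eta\lambda/4)^t$ with probability $1-\delta-e^{-\Omega(n)}$.

Our rate and probability are at least as good. The learning rate is covered because, by \eqref{eq:basic},
\[
\frac{\lambda e^{B^2}}{n^2}=\frac{\lambda_0}{n}\cdot\frac1{nq}\le\frac{\lambda_0}{n}\cdot\frac1{\norm H}.
\]
In the width, $U^2$ is logarithmic. So is $\kappa^{-2}$: the eigenvalue hypothesis at bias $1$ gives
\[
\lambda_0e^{-1/2}\le H^\infty_{ii}(1)\le2\Prob[\ip{w,x_i}\ge1]\le e^{-1/(2\norm{x_i}^2)},
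\]
so no $x_i$ vanishes and we may take $\kappa^{-2}=1+2\log(1/\lambda_0)$. Theorem~\ref{thm:conv} thus implies their theorem for all inputs in the unit ball.
\end{remark}

With $\eta=1/(nq)$, the residual contracts by $1-\lambda_0/(2n)$ at each step, whatever the value of $B$.

\begin{remark}[The role of $\kappa$]
Theorem~\ref{thm:conv} assumes an eigenvalue bound at one bias only, and then some dependence on $\kappa$ is necessary. Take $B=0$, $n=d$ even, $x_i=\kappa e_i$ and $y_i=(-1)^i$. Then $H_{ii}\ge1/2$ and $H_{ij}=1/4$ for $i\ne j$, so $\lambda(0)\ge1/4$. Fix $m$, $\eta$ and the initialization, and let $\kappa\to0$. The vector $\theta(1)$ stays bounded, so the $n$ outputs differ from one another by $o(1)$. Hence $\liminf L(\theta(1))\ge n/2=\lim L(\theta(0))$.
\end{remark}

\subsubsection{Proof Outline of Theorem~\ref{thm:conv}}
Replacing derivatives of the ReLU by slopes of chords turns a gradient step into the identity
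\[
u(t+1)=\big(I-\eta Z(G)^\top Z_t\big)u(t),
\]
where $G$ is a matrix of fractional gates (Lemma~\ref{lem:chord}). While the neurons stay near their initial values, $Z(G)^\top Z_t$ is within $\lambda/2$ of $H$ (Lemma~\ref{lem:bracket}). The residual then contracts by $1-\eta\lambda/2$. The steps are therefore bounded by a geometric series, which keeps the neurons near their initial values (Lemma~\ref{lem:induction}).

\subsubsection{Key Results in the Proof of Theorem~\ref{thm:conv}}

\begin{definition}[Admissible gates]
Let $R>0$. A matrix $G\in\R^{m\times n}$ is \emph{$R$-admissible} if, for all $r$ and $i$,
\begin{equation}\label{eq:admissible}
\I\big(\ip{w_r(0),x_i}\ge B+R\big)\le G_{ri}\le\I\big(\ip{w_r(0),x_i}\ge B-R\big).
\end{equation}
We also put $\Theta_R=\{\theta:\ \norm{\theta_r-\theta_r(0)}\le R/\sqrt2\text{ for all }r\}$.
\end{definition}

\begin{lemma}[Chords]\label{lem:chord}
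If $\theta,\theta'\in\Theta_R$, then $G(\theta)$ is $R$-admissible, and there is an $R$-admissible $G$ with
\[
f(\theta')-f(\theta)=Z(G)^\top(\theta'-\theta).
\]
\end{lemma}

\begin{lemma}[Bracketing]\label{lem:bracket}
Let $0<\eps\le\lambda$ and $R=\kappa\eps/(4nq)$. The following event $\mathcal E_\eps$ has probability at least $1-2n^2\exp(-m\eps^2/(8n^2))$. For all $R$-admissible $G$ and $G'$, every entry of $Z(G)^\top Z(G')-H$ is at most $\eps/n$ in absolute value, and hence
\[
\norm{Z(G)^\top Z(G')-H}\le\eps.
\]
\end{lemma}

\textbf{Proof idea of Lemma~\ref{lem:bracket}.}
The inequalities \eqref{eq:admissible} for $G$ and $G'$ can be multiplied, and the resulting bounds involve only the initialization. So $G$ and $G'$ may be fractional, may differ from each other, and may depend on the initialization in any way. This is why one estimate covers the sampling error, the drift during training and the neurons that switch in the middle of a step. Appendix~\ref{app:conv} contains the complete proof of Theorem~\ref{thm:conv}.

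\subsection{Generalization Bound}
\subsubsection{Results}
As in \cite{YJZLW24}, we now use \emph{symmetric initialization}. The width $m$ is even and the first $m/2$ neurons are drawn as before. The others copy their weights and biases with the opposite signs $a_r$, so that $f(\cdot\,;\theta(0))=0$. The empirical Rademacher complexity of a class $\mathcal F$ is $\Rad(\mathcal F)=\frac1n\E_\xi\sup_{h\in\mathcal F}\sum_i\xi_ih(x_i)$, with $\xi$ uniform on $\{\pm1\}^n$.

\begin{theorem}[Generalization]\label{thm:gen}
Fix $\delta\in(0,1)$ and $\lambda,\kappa>0$. Let the data be drawn i.i.d.\ from a distribution $\mathcal D$ on $\{\norm x\le1\}\times[-Y,Y]$. Suppose that, with probability at least $1-\delta$, they satisfy $\lambda(B)\ge\lambda$ and $\min_i\norm{x_i}\ge\kappa$. Let $\ell:\R^2\to[0,1]$ be $1$-Lipschitz in its first argument, with $\ell(z,z)=0$ for all $z$. Use symmetric initialization, $0<\eta\le1/(nq)$ and
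\[
m\ge2^{16}\,Y^6\kappa^{-2}\log(4/\delta)\,\lambda^{-6}n^6e^{-B^2}.
\]
Put $\Gamma=\sqrt{y^\top H^{-1}y}$ and $N=\lceil Y\sqrt{n/\lambda}\,\rceil+1$. With probability at least $1-2\delta$, all the networks $f(\cdot\,;\theta(t))$ lie in a class $\mathcal F$ with $\Rad(\mathcal F)\le(\Gamma+1)\sqrt{2q/n}$, and for every $t\ge(\log n)/(\eta\lambda)$,
\[
\E_{(x,z)\sim\mathcal D}\,\ell\big(f(x;\theta(t)),z\big)\le
\sqrt{\frac{8e^{-B^2/2}\,y^\top H^{-1}y}{n}}+\frac{Y+6+3\sqrt{\log(4N/\delta)}}{\sqrt n}.
\]
\end{theorem}

With $\kappa$ as in Remark~\ref{rem:recover}, this gives \cite[Theorem 3.9]{YJZLW24} with the leading terms halved. The normalization $\ell(z,z)=0$ is also used in the proof there.

\subsubsection{Key Ideas in the Proof of Theorem~\ref{thm:gen}}
Expanding $\norm{\theta(t)-\theta(0)}^2$ produces the products $Z_k^\top Z_l$ of Jacobians at two different times. Lemma~\ref{lem:bracket} replaces each of them by $H$. For the Rademacher complexity, Lemma~\ref{lem:chord} expresses the outputs exactly as $Z(G)^\top(\theta-\theta(0))$, so there is no linearization error to estimate. The details are in Appendix~\ref{app:gen}.

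\appendix
\section{Convergence}\label{app:conv}

\subsection{Chords}
\begin{proof}[Proof of Lemma~\ref{lem:chord}]
Fix $r$ and $i$. Both $z=\ip{\theta_r,\tx_i}$ and $z'=\ip{\theta'_r,\tx_i}$ are within $R$ of $\ip{w_r(0),x_i}-B$. So $\I(z\ge0)$ and $\I(z'\ge0)$ obey the bounds in \eqref{eq:admissible}. We have $\sigma(z')-\sigma(z)=G_{ri}(z'-z)$ for some number $G_{ri}$ between these two indicators. Multiply by $a_r/\sqrt m$ and sum over $r$.
\end{proof}

\subsection{Bracketing the kernel}
\begin{proof}[Proof of Lemma~\ref{lem:bracket}]
Let $\widehat P_{ij}(b)$ be the fraction of neurons with $\ip{w_r(0),x_i}\ge b$ and $\ip{w_r(0),x_j}\ge b$. Multiplying the bounds \eqref{eq:admissible} for $G_{ri}$ and $G'_{rj}$ gives the two inner inequalities in
\begin{equation}\label{eq:sandwich}
P_{ij}(B+R)-\frac{\eps}{4n}\le\widehat P_{ij}(B+R)\le\frac1m\sum_{r=1}^mG_{ri}G'_{rj}\le\widehat P_{ij}(B-R)\le P_{ij}(B-R)+\frac{\eps}{4n}.
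\end{equation}
The $2n^2$ outer inequalities do not involve $G$ or $G'$. By Hoeffding's inequality, each fails with probability at most $\exp(-m\eps^2/(8n^2))$.

By \eqref{eq:basic}, $BR\le B\lambda_0/4\le0.2$. So $|z-B|\le R$ implies $z^2\ge B^2-0.4$, and at such $z$ the density of each $\ip{w,x_i}$ is at most
\[
\frac{e^{-z^2/2}}{\kappa\sqrt{2\pi}}\le\frac{e^{0.2}\,q}{\kappa\sqrt{2\pi}}\le\frac q{2\kappa}.
\]
Moving the threshold from $B$ to $B\pm R$ matters only if $\ip{w,x_i}$ or $\ip{w,x_j}$ lies between the two thresholds. Hence $|P_{ij}(B\pm R)-P_{ij}(B)|\le Rq/\kappa=\eps/(4n)$, and the middle term of \eqref{eq:sandwich} is within $\eps/(2n)$ of $P_{ij}(B)$. Now use \eqref{eq:product} and $|\ip{\tx_i,\tx_j}|\le2$.
\end{proof}

\subsection{The induction}
\begin{lemma}\label{lem:induction}
Let $0<\eps\le\lambda/2$, $R=\kappa\eps/(4nq)$ and $0<\eta\le1/\norm H$. Suppose that $\mathcal E_\eps$ holds and that $4\sqrt n\,\norm{u(0)}\le\lambda R\sqrt m$. Then, for every $t\ge0$,
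\[
\theta(t)\in\Theta_R\qquad\text{and}\qquad\norm{u(t)}\le(1-\eta\lambda/2)^t\norm{u(0)}.
\]
\end{lemma}
\begin{proof}
Both claims hold at $t=0$. Assume them up to step $t$. By \eqref{eq:gd} and the Cauchy--Schwarz inequality,
\[
\norm{\theta_r(t+1)-\theta_r(0)}\le\sqrt{\frac{2n}m}\sum_{k=0}^t\eta\norm{u(k)}\le\sqrt{\frac{2n}m}\cdot\frac{2\norm{u(0)}}\lambda\le\frac R{\sqrt2}.
\]
So $\theta(t+1)\in\Theta_R$. By Lemma~\ref{lem:chord} and the event $\mathcal E_\eps$, there is a matrix $K_t=Z(G)^\top Z_t$ with
\begin{equation}\label{eq:step}
u(t+1)=(I-\eta K_t)u(t),\qquad\norm{K_t-H}\le\eps.
\end{equation}
Finally, $\norm{I-\eta K_t}\le\norm{I-\eta H}+\eta\eps\le1-\eta\lambda+\eta\lambda/2$.
\end{proof}

\subsection{Proof of the convergence theorem}
\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Since $a_r$ is a uniform sign and $0\le\sigma(z-B)\le|z|$, every $s\in\R$ satisfies
\[
\E\,e^{sa_r\sigma(\ip{w_r(0),x_i}-B)}\le\E\cosh\big(s\ip{w_r(0),x_i}\big)\le e^{s^2/2}.
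\]
By independence, $\E\,e^{sf(x_i;\theta(0))}\le e^{s^2/2}$ as well. Fact~\ref{fact:tails}(b) and a union bound give $\norm{u(0)}\le U\sqrt n$ with probability at least $1-\delta/2$.

Take $\eps=\lambda/2$, so that $R=\kappa\lambda_0/(8n)$. The width condition says exactly that $\lambda R\sqrt m\ge4nU$. Since $\kappa,\lambda_0\le1$, it also gives $m\eps^2/(8n^2)\ge U^2\ge2\log(4n/\delta)$. So $\mathcal E_\eps$ fails with probability at most $\delta/2$, and Lemma~\ref{lem:induction} gives the bound on the loss.

The fraction of neurons active on $x_i$ at step $t$ is $(Z_t^\top Z_t)_{ii}/\norm{\tx_i}^2$. On $\mathcal E_\eps$, this is at most $P_{ii}(B)+\eps/n\le q$.
\end{proof}

\section{Generalization}\label{app:gen}
We prove Theorem~\ref{thm:gen}. Take $\eps=\lambda^2/(16nY^2)$ and $R=\kappa\eps/(4nq)$, which do not depend on the sample. Consider a sample with $\lambda(B)\ge\lambda$ and $\min_i\norm{x_i}\ge\kappa$. By \eqref{eq:basic}, $\eps\le\lambda/2\le q$.

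Under symmetric initialization, $\widehat P_{ij}$ is an average of $m/2$ independent indicators. So Lemma~\ref{lem:bracket} holds with $m/2$ in place of $m$ in its probability bound. The width condition gives
\[
\frac{m\eps^2}{16n^2}\ge16n^2\log(4/\delta)\qquad\text{and}\qquad\lambda R\sqrt m\ge4nY.
\]
By the first inequality, $\mathcal E_\eps$ fails with probability at most $\delta/2$. By the second, and since $u(0)=-y$, Lemma~\ref{lem:induction} applies on $\mathcal E_\eps$. The next two subsections work on this event.

\subsection{Distance from initialization}
Let $A=\eta\sum_{k\ge0}\norm{u(k)}$. Then $A\le2Y\sqrt n/\lambda$, so $\sqrt\eps A\le1/2$. With $v=\eta\sum_{k<t}u(k)$,
\begin{equation}\label{eq:distance}
\norm{\theta(t)-\theta(0)}^2=\eta^2\sum_{k,l<t}u(k)^\top Z_k^\top Z_l\,u(l)\le v^\top Hv+\eps A^2\le\norm{H^{1/2}v}^2+\frac14.
\end{equation}
By \eqref{eq:step}, $u(k+1)=(I-\eta H)u(k)+e(k)$ with $\sum_k\norm{e(k)}\le\eps A$. Summing this recursion gives $Hv=u(0)-u(t)+\sum_{k<t}e(k)$. Unrolling it and substituting for $u(t)$, we get
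\[
Hv=-M_ty+\sum_{k<t}M_{t-1-k}\,e(k),\qquad M_j=I-(I-\eta H)^j.
\]
Each $M_j$ commutes with $H$ and has norm at most $1$. Multiplying by $H^{-1/2}$ gives $\norm{H^{1/2}v}\le\Gamma+\eps A/\sqrt\lambda\le\Gamma+1/2$. By \eqref{eq:distance}, $\norm{\theta(t)-\theta(0)}\le\Gamma+1$ for every $t$.

\subsection{Rademacher complexity}
Let $\mathcal F_\rho=\{f(\cdot\,;\theta):\ \theta\in\Theta_R,\ \norm{\theta-\theta(0)}\le\rho\}$. For such $\theta$ and any $\xi\in\{\pm1\}^n$, Lemma~\ref{lem:chord} and the event $\mathcal E_\eps$ give
\[
\xi^\top f(\theta)=\ip{Z(G)\xi,\ \theta-\theta(0)}\le\rho\,\norm{Z(G)\xi}\le\rho\sqrt{\xi^\top H\xi+\eps n}.
\]
The right side does not depend on $\theta$. By Jensen's inequality and \eqref{eq:basic},
\begin{equation}\label{eq:rad}
\Rad(\mathcal F_\rho)\le\frac\rho n\sqrt{\operatorname{Tr}H+\eps n}\le\rho\sqrt{\frac{2q}n}.
\end{equation}
Taking $\mathcal F=\mathcal F_{\Gamma+1}$ proves the first claim of the theorem.

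\subsection{Population loss}
Given the initialization, the classes $\mathcal F_1,\dots,\mathcal F_N$ do not depend on the sample. Apply Fact~\ref{fact:rad} to each of them with $\delta'=\delta/(2N)$. These $N$ bounds, the hypotheses on the sample and $\mathcal E_\eps$ hold together with probability at least $1-2\delta$.

Since $\Gamma\le Y\sqrt{n/\lambda}$, the integer $\rho=\lceil\Gamma\rceil+1$ is at most $N$, and every iterate lies in $\mathcal F_\rho$. For $t\ge(\log n)/(\eta\lambda)$, the empirical mean of $\ell$ is at most $\norm{u(t)}/\sqrt n\le Ye^{-\eta\lambda t/2}\le Y/\sqrt n$. By \eqref{eq:rad}, the population loss is at most
\[
\frac Y{\sqrt n}+2(\Gamma+2)\sqrt{\frac{2q}n}+3\sqrt{\frac{\log(4N/\delta)}{2n}}.
\]
Since $4\sqrt{2q}\le6$, Theorem~\ref{thm:gen} follows. \qed

\section{Probability}
These textbook facts are the only results used without proof. The second is needed only for Theorem~\ref{thm:gen}.

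\begin{fact}[Scalar tail bounds]\label{fact:tails}
Let $\tau\ge0$.
\begin{enumerate}
\item[(a)] If $g\sim\mathcal N(0,1)$, then $\Prob[g\ge\tau]\le\frac12e^{-\tau^2/2}$ and $\tau\,\Prob[g\ge\tau]\le e^{-\tau^2/2}/\sqrt{2\pi}$.
\item[(b)] (Chernoff) If $\E\,e^{sX}\le e^{s^2/2}$ for all $s\in\R$, then $\Prob[|X|>\tau]\le2e^{-\tau^2/2}$.
\item[(c)] (Hoeffding) If $X$ is the average of $m$ independent variables with values in $[0,1]$, then $\Prob[X>\E X+\tau]$ and $\Prob[X<\E X-\tau]$ are each at most $e^{-2m\tau^2}$.
\end{enumerate}
\end{fact}

\begin{fact}[{\cite[Theorem 3.3 and Lemma 5.7]{MRT18}}]\label{fact:rad}
Let $\mathcal F$ be a fixed class of functions, and let $\ell:\R^2\to[0,1]$ be $1$-Lipschitz in its first argument. With probability at least $1-\delta'$ over $n$ i.i.d.\ samples from $\mathcal D$, every $h\in\mathcal F$ satisfies
\[
\E_{(x,z)\sim\mathcal D}\,\ell(h(x),z)\le\frac1n\sum_{i=1}^n\ell(h(x_i),y_i)+2\Rad(\mathcal F)+3\sqrt{\frac{\log(2/\delta')}{2n}}.
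\]
\end{fact}

\end{document}
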